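# The exact multiple testing risk for high-dimensional binary outcomes from workers of unknown skill

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a table of binary answers given by $m$ workers on $n$ items, of which only $s\ll n$ carry a signal. The workers differ in skill, and it is not known who the good ones are. For the sparse Dawid–Skene model we determine the exact asymptotic minimax value of FDR+FNR over all procedures. It is given by the maximizer of an explicit function that weighs the evidence in the signals against the information needed to learn the skills. Unlike in the Gaussian sequence model, the risk can jump inside the critical window, for instance from $1/2$ to $1$. One spike-and-slab procedure attains this risk without knowing the skills or the sparsity, and it controls the FDR at the nominal level in finite samples. It also satisfies a finite-sample inequality against the oracle that knows all the success probabilities up to permutations of workers and items.

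**Keywords:** crowdsourcing, false discovery rate, permutation-equivariant oracle, phase transition, sparse binary data, spike-and-slab posterior.

## 1 Introduction

Many screening problems produce a large table of yes/no answers. In crowdsourcing, $m$ workers label $n$ items, few of which are of interest. In paired genomic studies, $m$ subjects give the direction of change of $n$ genes. We use the vocabulary of the first example and consider the model
$$
Z_{ij}\overset{ind}{\sim}\mathrm{Ber}(\theta_{ij}),\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{1}
$$
On an item without signal, worker $i$ answers yes with probability $a_i\in(0,1)$. The null hypotheses are
$$
H_{0j}:\ \theta_{ij}=a_i\ \text{ for all } i,\qquad j=1,\dots,n. \tag{2}
$$
The rates $a_i$ take $r$ distinct values, and workers with the same rate form a *stratum*. We treat these rates as known; Remark 1 relaxes this. Let $S$ be the set of false nulls and $s=|S|$.

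Ning (2023) studied the case $a_i=1/2$, $\theta_{ij}=\theta_j$, in which the workers are identical and the column sums are sufficient. For $m\gg(\log n)^2$, that paper bounds the false discovery rate (FDR) of empirical Bayes procedures and gives a first-order testing boundary for thresholding rules. It asks for the phase transition of the testing risk, and for the gap between data-driven rules and the permutation-equivariant oracle of Greenshtein and Ritov (2009).

In the applications behind these questions the workers are far from identical, and the problem becomes circular. Finding the signals requires knowing whom to trust, while skill shows only on the few signals. To measure this difficulty, let $M$ be the $m\times s$ matrix of non-null columns of $\theta$. Let $\Theta_n(M)$ contain every $\theta$ obtained by permuting the rows of $M$ within strata and placing its columns, in any order, among $n-s$ null columns. Our benchmark is
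$$
\mathfrak R_n^*(M)=\inf_{\mathsf T}\ \sup_{\theta\in\Theta_n(M)}\big\{\mathrm{FDR}(\theta,\mathsf T)+\mathrm{FNR}(\theta,\mathsf T)\big\}, \tag{3}
$$
where FNR is the false negative rate and the infimum is over all procedures, possibly randomized. By symmetrization, (3) is also the risk of the best permutation-equivariant rule that knows $M$.

For sequence models, Castillo and Roquain (2020) proved FDR bounds for spike-and-slab posteriors. Abraham, Castillo and Roquain (2024) found the exact minimax risk, which is a continuous function $\bar\Phi(b)$ of the signal strength in the Gaussian case. Butucea, Ndaoud, Stepanova and Tsybakov (2018, Section 3.3) treated sparse crowdsourcing under Hamming loss with known skills. For unknown skills, Gao, Lu and Zhou (2016) and Shah, Balakrishnan and Wainwright (2021) obtained error exponents and rates without sparsity.

Related results exist for sparse spiked matrices. First-order thresholds and all-or-nothing transitions are given by Banks et al. (2018) and Barbier, Macris and Rush (2020), and sharp risks for global detection by Goswami and Mukherjee (2026). Yang et al. (2021) and Ahn, Lin and Mei (2022) combine learned or Bayesian statistics with finite-sample FDR control. To our knowledge, none of these works determines the risk inside the critical window when learning the alternative has a non-negligible cost.

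### 1.1 A spike-and-slab posterior with a shared slab

Fix a level $t\in(0,1)$. In the spirit of Castillo and van der Vaart (2012), a set $B\subset[n]$ of signals receives prior mass proportional to $\omega(|B|)$, where
$$
\omega(k)=k!\,\Big(\frac{t}{4n}\Big)^k .
$$
Columns outside $B$ are null. The columns in $B$ share one slab, which is a latent block model (Govaert and Nadif, 2003):

1. Draw $(K_1,K_2)$ uniformly from $[m]\times[n]$.
2. Give each stratum $c$ a $K_1\times K_2$ table $Q^c$ with independent entries, uniform on the grid $\mathcal G=\{k/(2mn):1\le k<2mn\}$.
3. Independently in each stratum, draw a probability vector on $[K_1]$ from the uniform Dirichlet law, and then i.i.d. worker labels $u_i$ from it. Draw item labels $v_j\in[K_2]$ in the same way.
4. Set $\theta_{ij}=Q^c_{u_iv_j}$ for $j\in B$ and $i$ in stratum $c$.

Write $p^\Pi(Z_B)$ for the probability of the columns $Z_B$ under the slab, and $q(Z_B)$ for their null probability. The posterior is
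$$
\Pi(B\mid Z)\propto\omega(|B|)\Lambda(B),\qquad \Lambda(B)=\frac{p^\Pi(Z_B)}{q(Z_B)},\quad \Lambda(\emptyset)=1. \tag{4}
$$

### 1.2 Contribution

- We obtain a variational formula for the limit of (3) in the model of Dawid and Skene (1979), with arbitrary skills and a bounded number of item types (Theorem 2). The number of workers may be as small as a multiple of $\log(n/s)$.
- We derive three kinds of transition from this formula: continuous, all-or-nothing, and a jump from partial recovery to none (Corollaries 1–3).
- We construct from (4) a procedure that attains this risk and controls the FDR for every $m$, $n$ and $\theta$ (Theorems 1 and 2).
- We bound its gap to the permutation-equivariant oracle for every $M$ (Theorem 3). Over a large nonparametric class, not knowing $M$ costs no more than multiplying the number of items by a large constant.

### 1.3 Outline of this paper

Section 2 gives the procedure and its FDR guarantee. Section 3 presents the exact risk, and Section 4 the oracle inequality. Section 5 discusses limitations. The proofs are in the supplement that follows.

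### 1.4 Notation

We identify a procedure with its rejection set $\mathsf T\subset[n]=\{1,\dots,n\}$ and put
$$
\mathrm{FDR}(\theta,\mathsf T)=\mathbb E_\theta\frac{|\mathsf T\setminus S|}{1\vee|\mathsf T|},\qquad
\mathrm{FNR}(\theta,\mathsf T)=\mathbb E_\theta\frac{|S\setminus \mathsf T|}{1\vee s}.
$$
Except in Theorem 1, we take $1\le s<n$ and write $L=\log(n/s)$ and $l_n=\log(2mn)$. The standard normal density and cdf are $\phi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $\phi(\pm\infty)=0$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}(p,a)=\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(a))$.

## 2 The procedure and its uniform FDR control

The $\ell$-value of item $j$ is $\ell_j=\Pi(j\notin B\mid Z)$. We threshold a closely related Bayes factor,
$$
e_j=\frac{\sum_{B\not\ni j}\omega(|B|)\Lambda(B\cup\{j\})}{\sum_{B\not\ni j}\omega(|B|)\Lambda(B)}. \tag{5}
$$
This is the likelihood ratio of column $j$ under the alternative learned from the other columns. The cutoff is that of the e-BH rule of Wang and Ramdas (2022).

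> **Algorithm 1.** *Data:* $Z$. *Input:* $t\in(0,1)$.
> 1. Compute $e_1,\dots,e_n$ by (5).
> 2. Find the largest $k\ge1$ such that at least $k$ of the $e_j$ are at least $n/(tk)$.
> 3. Output $\mathsf T^e=\{j:e_j\ge n/(tk)\}$, or $\emptyset$ if there is no such $k$.

**Theorem 1.** *For all $m,n\ge1$, $t\in(0,1)$ and $\theta\in[0,1]^{m\times n}$, we have $\mathrm{FDR}(\theta,\mathsf T^e)\le t$.*

**Remark 1.** Suppose the $a_i$ are unknown but lie in a known finite set with gaps at least $\delta_0$, and $s\le\delta_0n/4$. By Hoeffding's inequality, rounding the row means recovers all of them with probability at least $1-2me^{-n\delta_0^2/8}$. Running Algorithm 1 with the rounded rates therefore adds at most $2me^{-n\delta_0^2/8}$ to each FDR and FNR bound in this paper. The lower bounds remain valid.

## 3 The exact multiple testing risk

### 3.1 A variational formula

Suppose there are $s_k$ signals of type $k$, for $k=1,\dots,K$, and worker $i$ answers yes on type $k$ with probability $p_{ik}$. Types may be true classes or difficulty levels. The case $K=1$ is the sparse crowdsourcing model of Butucea et al. (2018). The log-likelihood ratio of a type-$k$ signal, computed with known skills, has mean and variance
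$$
I_k=\sum_{i=1}^m\mathrm{kl}(p_{ik},a_i),\qquad
V_k=\sum_{i=1}^m p_{ik}(1-p_{ik})\big(\mathrm{logit}\,p_{ik}-\mathrm{logit}\,a_i\big)^2 .
$$

Let $\nu=(\nu_1,\dots,\nu_K)$ be an integer vector with $0\le\nu_k\le s_k$, and let $|\nu|=\sum_k\nu_k$. Denote by $P_i$ the law of the answers of worker $i$ on $\nu_k$ signals of each type $k$. Denote by $\bar P_i$ the average of these laws over the stratum of $i$. The *learning cost* is
$$
J(\nu)=\sum_{i=1}^m\mathrm{KL}(P_i\,\|\,\bar P_i).
$$
It equals $m$ times the mutual information between a random worker and that worker's answers, given the stratum. It is nondecreasing in each coordinate, with maximum $\bar J=J(s_1,\dots,s_K)$. Define
$$
\Psi(\nu)=\sum_{k=1}^K\Big\{\nu_k(I_k-L)+s_k\sqrt{V_k}\;\phi\big(\Phi^{-1}(\nu_k/s_k)\big)\Big\}-J(\nu). \tag{6}
$$
The term in braces approximates the evidence in the $\nu_k$ most convincing signals of type $k$, less a price $L$ for locating each of them.

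Call a sequence $\nu=\nu^{(n)}$ *nearly optimal* if
$$
\Psi(\nu)\ge\max\Psi-o(\Gamma),\qquad \Gamma=s\sqrt L+\bar J .
$$
Over all nearly optimal sequences, let $x^-$ be the infimum of $\liminf|\nu|/s$ and $x^+$ the supremum of $\limsup|\nu|/s$. These two numbers agree unless near-maximizers of different sizes are tied.

**Theorem 2.** *Fix $K$, $r$ and $\kappa\in(0,1/2)$, and let all $a_i,p_{ik}$ lie in $[\kappa,1-\kappa]$. Suppose that, as $n\to\infty$,*
$$
s/n\to0,\qquad s\ge l_n^{2K+1},\qquad \min_k s_k\to\infty,\qquad I_k\asymp L\ \text{ for each } k .
$$
*Then:*

*(i) $\liminf \mathfrak R_n^*(M)\ge1-x^+$;*

*(ii) if $\log(1/t)=o(\sqrt L)$, then $\limsup\ \sup_{\theta\in\Theta_n(M)}\mathrm{FNR}(\theta,\mathsf T^e)\le1-x^-$.*

*In particular, if $x^-=x^+=x^*$, then*
$$
\mathfrak R_n^*(M)\longrightarrow1-x^*,
$$
*and $\mathsf T^e$ attains this limit whenever $t\to0$ and $\log(1/t)=o(\sqrt L)$.*

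The lower bound applies to procedures that know $M$, whereas $\mathsf T^e$ uses none of $K$, $s_k$ and $p_{ik}$. If $s\le n^v$ for some $v<1$, the choice $t=1/\log n$ is admissible.

### 3.2 Three phase transitions

The assumptions of Theorem 2 hold throughout this subsection, and $\mathsf T^e$ attains each stated limit. When learning is cheap, the risk has the Gaussian profile of Abraham et al. (2024).

**Corollary 1.** *If $\bar J=o(s\sqrt L)$, then*
$$
\mathfrak R_n^*(M)=\sum_{k=1}^K\frac{s_k}{s}\,\bar\Phi\Big(\frac{I_k-L}{\sqrt{V_k}}\Big)+o(1).
$$
*This holds if the workers are identical, and for arbitrary skills if $m\log s=o(s\sqrt L)$.*

**Remark 2.** For identical workers, this describes the transition asked about by Ning (2023), over all procedures and down to $m\asymp L$. On the boundary $|\theta_j-1/2|=\sqrt{L/(2m)}$ of that paper, with $m\gg(\log n)^2$, we have $I_k-L\to0$. The minimax risk there tends to $1/2$. The boundary case must therefore be excluded from Corollary 1 of that paper when the FNR is normalized by $s$, as it is in that paper's proofs.

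For the next two results take $K=1$ and drop the index $k$. At first order, learning lowers the information per signal from $I$ to $\mathcal I=I-J(s)/s$.

**Corollary 2.** *If $\liminf\mathcal I/L>1$, then $\mathfrak R_n^*(M)\to0$. If $\limsup\mathcal I/L<1$, then $\mathfrak R_n^*(M)\to1$.*

A learning cost too small to affect this threshold can still destroy all the power.

**Corollary 3.** *Suppose $(I-L)/\sqrt V\to b\in\mathbb R$. Suppose also that $J(\nu)/(s\sqrt V)\to c\in[0,\infty)$ whenever $\liminf\nu/s>0$. Then*
$$
\mathfrak R_n^*(M)\longrightarrow
\begin{cases}
\bar\Phi(b)&\text{if } c<b\,\Phi(b)+\phi(b),\\
1&\text{if } c>b\,\Phi(b)+\phi(b).
\end{cases}
$$

The quantity $s\sqrt V\{b\Phi(b)+\phi(b)\}$ is asymptotically the total amount by which the log-likelihood ratios of the signals exceed $L$. If this surplus covers the learning cost, nothing is lost. Otherwise no procedure asymptotically improves on rejecting nothing.

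**Example.** Let $a_i=1/2$. A fixed fraction $w\in(0,1)$ of the workers are experts with accuracy $p>1/2$, and the others guess. Take $I=L$ and $m\asymp s\sqrt L$, so that $V\sim2L$ and $s(p-1/2)^2\asymp\sqrt L$. A positive fraction of the signals then reveals, with probability tending to one, whether a given worker is an expert. By Fano's inequality, $J(\nu)\sim m\,\mathsf h(w)$ for such $\nu$, where $\mathsf h$ is the binary entropy in nats. Hence the limiting risk jumps from $1/2$ to $1$ as $m\,\mathsf h(w)$ crosses
$$
s\sqrt{\log(n/s)/\pi}.
$$
Here a signal moves its column sum by only about $\sqrt{2wL}$ standard deviations, short of the $\sqrt{2L}$ that thresholding those sums requires.

## 4 Comparison with the permutation-equivariant oracle

We now allow any $M\in[0,1]^{m\times s}$ with no null column. Call $M'$ a *$(K_1,K_2)$-block matrix* if $M'_{ij}=Q^c_{u_iv_j}$ for some tables and labels as in Section 1.1, with $K_1\le m$ and $K_2\le s$. Following the index of resolvability of Barron and Cover (1991), define
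$$
\mathcal C(M)=\min_{K_1,K_2,M'}\Big\{2rK_1K_2\,l_n+\sum_{i,j}\frac{(M_{ij}-M'_{ij})^2}{M'_{ij}(1-M'_{ij})}\Big\},
\qquad
H=6+\log\frac1t+\frac{\mathcal C(M)}{s}.
$$

**Theorem 3.** *For all $m$, all $s<n<N$, all $t\in(0,1)$ and every $M$,*
$$
\sup_{\theta\in\Theta_n(M)}\mathrm{FNR}(\theta,\mathsf T^e)\ \le\ \mathfrak R_N^*(M)+11\Big(\frac{H}{\log(N/n)}\Big)^{1/3}.
$$

The oracle on the right faces the same signals, hidden among $N$ items instead of $n$. If $H$ is bounded, a sufficiently large constant ratio $N/n$ makes the remainder as small as desired. The next lemma gives conditions for this.

**Lemma 1.** *Let all $a_i,M_{ij}$ lie in $[\kappa,1-\kappa]$, and put $W=\sum_{i,j}(M_{ij}-a_i)^2$.*

*(a) If $M$ has at most $K$ distinct columns, then $\mathcal C(M)\le C_{\kappa,r,K}\,(l_n^{2K+1}+W/l_n^2)$.*

*(b) Suppose $M_{ij}=a_i+\epsilon_i\epsilon_j'\delta_{ij}$ with signs $\epsilon_i,\epsilon'_j\in\{\pm1\}$, where $\delta_{ij}\ge0$ is nonincreasing in each index after some reordering of the rows and columns. Then $\mathcal C(M)\le C_{\kappa,r}\,(l_n^3+l_nW^{2/3})$.*

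With $a_i=1/2$, the structure in (b) covers the model of Ning (2023) with unequal $\theta_j$ and the item-response model $\mathrm{logit}\,M_{ij}=\beta_i\vartheta_j$. It also covers the permutation-based model of Shah et al. (2021) with accuracies at least $1/2$, in which the rank is unrestricted. For all of these, $H=O(1+\log(1/t))$ as soon as $s\ge l_n^5$ and $W=O(s\log n)$, a range that includes the testing boundary $I_k\asymp L$.

**Remark 3.** Some structure is necessary. Let $a_i=1/2$ and fill $M$ with independent fair bits. Averaged over $M$, the data are independent of $S$, so a rule that does not use $M$ has average risk at least $1-s/n$. An oracle can instead search the at most $m!\,n^s$ placements of $M$. A placement using $v$ null columns fits the data with probability at most $2^{-mv}$. Thus $\mathfrak R_n^*(M)\to0$ when $m\gg\log n$ and $s\gg\log m$.

## 5 Discussion

We have found the exact multiple testing risk for sparse binary outcomes when the workers' skills must be learned from the same data. One Bayesian procedure attains it while controlling the frequentist FDR.

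The results are statistical rather than computational. Formula (5) sums over exponentially many sets, and we claim no efficient implementation. The model contains planted dense submatrix problems that are believed to be hard for small $s$, so the best risk attainable in polynomial time is a natural next question.

We have also assumed a complete table and finitely many null rates. A continuum of unknown null rates, and designs in which each worker sees few items, remain open. Finally, Theorem 2 only brackets the risk at a tie, where $x^-<x^+$.

---

# Supplement: proofs

## S1 Summary of contents

Section S2 introduces a random set of recoverable signals. Sections S3 and S4 show that its size governs both the oracle and $\mathsf T^e$, and they prove Theorems 1 and 3. Section S5 proves Lemma 1. Section S6 shows that the learning cost concentrates simultaneously over all $2^s$ sets of signals. Section S7 deduces Theorem 2 and its corollaries.

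Comparing a posterior draw with the planted set, and optimizing over parts of the planted structure, are ideas from the study of planted models; see Mossel et al. (2023). Lemma S1 is an approximate form of the monotonicity principle of Topkis (1978).

## S2 The recoverable signals

Fix $M$ and draw $\theta$ uniformly from $\Theta_n(M)$. The symbol $\mathbb E$ refers to the joint law of $(\theta,Z)$. Expectations involving a given subset of $S$ are conditional on $S$.

Given $S$, the signal columns are exchangeable. Let $p_k^*$ be the law of $k$ of them. For $A\subset[n]$ with $|A|\le s$, put $\Lambda^*(A)=p^*_{|A|}(Z_A)/q(Z_A)$. For $A\subset S$, define the almost surely finite quantities
$$
f(A)=\log\Lambda^*(A),\quad F(A)=f(A)-L|A|,\quad F^*=\max_{A\subset S}F(A),\quad \Delta(A)=F^*-F(A).
$$
Let $B_\lambda$ be a maximizer of $f(A)-\lambda|A|$ over $A\subset S$, of largest size, and set
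$$
\varrho(\lambda)=\mathbb E|B_\lambda|/s .
$$
The function $\varrho$ does not depend on $n$. We use three elementary facts.

- **(F1)** If $A\subset S$ and $A'\subset S^c$, then $\mathbb E[\Lambda(A\cup A')\mid S,Z_S]=\Lambda(A)$. The same holds for $\Lambda^*$ when $|A\cup A'|\le s$.
- **(F2)** If $X$ has mass function $p$ and $p'$ is any mass function, then $\mathbb E[p'(X)/p(X)]\le1$.
- **(F3)** For positive variables $X_k$, $\ \mathbb E\max_k\log X_k\le\mathbb E\log\sum_kX_k\le\log\sum_k\mathbb EX_k$.

Suppose a random set $\hat A\subset S$ has conditional law $U(A)/\mathcal Z$ given $(S,Z)$. Jensen's inequality, applied to $e^{\Delta(\hat A)}$, gives
$$
\mathbb E\Delta(\hat A)\le\mathbb E\log\frac{e^{F^*}}{\mathcal Z}+\mathbb E\log\sum_{A\subset S}U(A)e^{-F(A)}. \tag{S1}
$$

**Lemma S1.** *Let $D=\max_{A,B\subset S}\{f(A)+f(B)-f(A\cup B)-f(A\cap B)\}$. Then $\mathbb ED\le s\log4$. Moreover, for all $A\subset S$ and $h>0$,*
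$$
h\,|A\setminus B_{L-h}|\le\Delta(A)+D,\qquad h\,|B_{L+h}\setminus A|\le\Delta(A)+D .
$$

*Proof.* The function $p^*(z_A)p^*(z_B)/p^*(z_{A\cap B})$, with $0/0=0$, is a mass function in $z_{A\cup B}$. By (F2), the exponential of each term in the maximum has mean at most one. There are $4^s$ terms, so (F3) gives the first claim.

For $B=B_{L-h}$, use in turn $F(A)\ge F(A\cap B)-\Delta(A)$, the definition of $D$, and the optimality of $B$:
$$
L|A\setminus B|-\Delta(A)\le f(A)-f(A\cap B)\le f(A\cup B)-f(B)+D\le(L-h)|A\setminus B|+D .
$$
For $B=B_{L+h}$, similarly,
$$
(L+h)|B\setminus A|\le f(B)-f(A\cap B)\le f(A\cup B)-f(A)+D\le L|B\setminus A|+\Delta(A)+D .\qquad\square
$$

## S3 A lower bound for all procedures

**Proposition S1.** *For every $h>0$, $\ \mathfrak R_n^*(M)\ge1-\varrho(L-h)-5h^{-1/3}$.*

*Proof.* For $k\le s$, let $\bar\Lambda_k=\binom nk^{-1}\sum_{|A|=k}\Lambda^*(A)$, where $A$ ranges over subsets of $[n]$. Each $\bar\Lambda_k$ is a probability density with respect to the global null, and $\bar\Lambda_s$ is the density of $Z$.

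Draw $S'$ from the conditional law of $S$ given $Z$, conditionally independently of $S$. Then (S1) applies to $\hat A=S\cap S'$, with
$$
\mathcal Z=\bar\Lambda_s,\qquad U(A)=\binom ns^{-1}\sum_{|B|=s,\ B\cap S=A}\Lambda^*(B).
$$
We have $e^{F^*}\le\sum_{k\le s}(s/n)^k\binom nk\bar\Lambda_k$. By (F2), it follows that $\mathbb E[e^{F^*}/\mathcal Z]\le(1+s/n)^n\le e^s$. By (F1),
$$
\mathbb E[U(A)\mid S,Z_S]=\Lambda^*(A)\binom{n-s}{s-|A|}\Big/\binom ns\le\Lambda^*(A)(s/n)^{|A|}=e^{F(A)}.
$$
Hence $\mathbb E\Delta(S\cap S')\le s+s\log2$. With $\pi_j=P(j\in S\mid Z)$, Lemma S1 yields
$$
\mathbb E\sum_{j\in S\setminus B_{L-h}}\pi_j=\mathbb E\,|(S\cap S')\setminus B_{L-h}|\le\frac{4s}{h}. \tag{S2}
$$

Let $\mathsf T$ be any procedure and let $\gamma,\eta>0$. If $|\mathsf T|>\gamma s$, its false discovery proportion is at least $1-1/\gamma$. The sum of its two error proportions is therefore always at least
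$$
1-\frac1\gamma-\frac{|\mathsf T\cap S|}{s}\,\mathbf 1\{|\mathsf T|\le\gamma s\}.
$$
Furthermore,
$$
|\mathsf T\cap S|\le|B_{L-h}|+\frac1\eta\sum_{j\in S\setminus B_{L-h}}\pi_j+\#\{j\in \mathsf T\cap S:\pi_j\le\eta\}.
$$
Given $Z$ and $\mathsf T$, the last term has mean at most $\eta|\mathsf T|$. By (S2), the average risk is at least
$$
1-\varrho(L-h)-\frac1\gamma-\frac4{\eta h}-\eta\gamma .
$$
Take $\gamma=h^{1/3}$ and $\eta=2h^{-2/3}$. $\square$

## S4 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $j$ be null and let $Z_{-j}$ denote the other columns. For $B\not\ni j$ we have $\mathbb E_\theta[\Lambda(B\cup\{j\})\mid Z_{-j}]=\Lambda(B)$. The denominator of (5) depends only on $Z_{-j}$, so $\mathbb E_\theta e_j=1$. If $j\in\mathsf T^e$, then $1/|\mathsf T^e|\le te_j/n$. Summing over the nulls and taking expectations proves the result. $\square$

**Lemma S2.** *For every $A\subset S$, $\ \mathbb E[\Lambda^*(A)/\Lambda(A)]\le e^{\mathcal C(M)}$.*

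*Proof.* Let $(K_1,K_2,M')$ attain $\mathcal C(M)$. The slab selects these dimensions and the tables of $M'$ with probability at least $(2mn)^{-1-rK_1K_2}$.

Under uniform Dirichlet weights on $k$ classes, the class counts of $d$ objects are uniform over at most $(d+1)^{k-1}$ possibilities. Given the counts, all arrangements are equally likely. So the counts in every stratum and in $S$ match those of $M'$ with probability at least $(2mn)^{-r(K_1-1)-(K_2-1)}$.

Since $K_1+K_2-2\le K_1K_2-1$, the slab thus generates a uniformly permuted copy of $M'$ with probability at least $e^{-2rK_1K_2l_n}$. If $p'$ is the law of $Z_A$ under such a copy, then $p^\Pi\ge e^{-2rK_1K_2l_n}p'$.

Random permutation and marginalization do not increase the $\chi^2$-divergence. Therefore
$$
\sum_z\frac{p^*(z)^2}{p'(z)}\le\prod_{i,j}\Big(1+\frac{(M_{ij}-M'_{ij})^2}{M'_{ij}(1-M'_{ij})}\Big).
$$
The lemma follows from $1+x\le e^x$. $\square$

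**Proposition S2.** *For every $h>0$ and $\theta\in\Theta_n(M)$,*
$$
\mathrm{FNR}(\theta,\mathsf T^e)\le1-\varrho(L+h)+3\sqrt{H/h}.
$$

*Proof.* The procedure is equivariant, so its FNR is constant on $\Theta_n(M)$ and we may average over $\theta$.

*Step 1: recoverable signals have small $\ell$-values.* Draw $B$ from (4). Then (S1) applies to $\hat A=B\cap S$, with
$$
\mathcal Z=\sum_B\omega(|B|)\Lambda(B),\qquad U(A)=\sum_{B\cap S=A}\omega(|B|)\Lambda(B).
$$
For $k\le s$, the inequality $s^k/k!\le e^s$ gives $\omega(k)\ge\{t/(4e)\}^se^{-Lk}$. Keeping only the term $B_L$ in $\mathcal Z$, we get
$$
\log\frac{e^{F^*}}{\mathcal Z}\le s\log\frac{4e}{t}+\max_{A\subset S}\log\frac{\Lambda^*(A)}{\Lambda(A)} .
$$
By Lemma S2 and (F3), the mean of this is at most $s\log(8e/t)+\mathcal C(M)$.

For $|A|=k$, (F1) gives
$$
\mathbb E[U(A)\mid S,Z_S]\le\Lambda(A)\sum_{v\ge0}\frac{n^v}{v!}\,\omega(k+v)=\Lambda(A)\,\frac{\omega(k)}{(1-t/4)^{k+1}}\le2\Lambda(A)e^{-Lk}.
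$$
Also $\mathbb E[\Lambda(A)/\Lambda^*(A)]\le1$ by (F2). So the second term of (S1) is at most $\log2^{s+1}\le s\log4$. Since $\log(128e)<6$, Lemma S1 yields
$$
\mathbb E\sum_{j\in B_{L+h}}\ell_j=\mathbb E|B_{L+h}\setminus B|\le\frac{sH}{h}. \tag{S3}
$$

*Step 2: the posterior is sparse.* Write $\langle\cdot\rangle$ for expectation under (4), and let $\bar k=\langle|B|\rangle=\sum_j(1-\ell_j)$. For a null $j$, let $O_j=(1-\ell_j)/\ell_j$. As in the proof of Theorem 1,
$$
\bar O_j:=\mathbb E_\theta[O_j\mid Z_{-j}]=\frac t{4n}\,\big\langle|B|+1\ \big|\ j\notin B\big\rangle .
$$
In particular, $\bar O_j\ell_j\le(\bar k+1)/(4n)$. Jensen's inequality gives $\mathbb E_\theta[\ell_j\mid Z_{-j}]\ge1/(1+\bar O_j)$. Equivalently,
$$
\mathbb E_\theta[1-\ell_j\mid Z_{-j}]\le\mathbb E_\theta[\bar O_j\ell_j\mid Z_{-j}] .
$$
Summing over the nulls gives $\mathbb E\bar k\le s+(\mathbb E\bar k+1)/4$. Hence $\mathbb E\bar k\le2s$.

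*Step 3: items with small $\ell$-values are rejected.* We have $\omega(k-1)/\omega(k)=4n/(tk)$. By (5) and the Cauchy–Schwarz inequality,
$$
e_j=\frac{4n}{t\ell_j}\Big\langle\frac{\mathbf 1\{j\in B\}}{1\vee|B|}\Big\rangle\ge\frac{4n(1-\ell_j)^2}{t\,\ell_j\,\bar k}.
$$
Let $0<\eta\le1/2$ and $\mathcal U=\{j:\ell_j\le\eta\}$. Every $j\in\mathcal U$ has $e_j\ge n/(t\eta\bar k)$. If $|\mathcal U|\ge\eta\bar k$, Algorithm 1 therefore rejects all of $\mathcal U$. In every case, $|\mathcal U\setminus\mathsf T^e|\le\eta\bar k$.

Combining this with (S3) and Step 2,
$$
\mathbb E|B_{L+h}\setminus\mathsf T^e|\le2\eta s+\frac{sH}{\eta h}.
$$
Take $\eta=\sqrt{H/h}$. If this exceeds $1/2$, the proposition is trivial. $\square$

*Proof of Theorem 3.* Put $h=\frac12\log(N/n)$, so that $\log(N/s)-h=L+h$. Apply Proposition S1 with $N$ items and Proposition S2 with $n$ items. They give
$$
\mathrm{FNR}(\theta,\mathsf T^e)\le\mathfrak R_N^*(M)+3\sqrt{H/h}+5h^{-1/3}.
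$$
If $H\le h$, the remainder is at most $8(H/h)^{1/3}$, and $8\cdot2^{1/3}<11$. If $H>h$, the stated bound exceeds one. $\square$

## S5 Proof of Lemma 1

In both cases we move the entries of $M$ toward $a_i$ to obtain a matrix that is constant on blocks. We then round each entry toward $1/2$ onto $\mathcal G$. All entries stay in $[\kappa,1-\kappa]$, and the squared rounding errors sum to at most one. Empty classes are discarded.

(a) Let $\eta=1/l_n$. Replace a deviation $M_{ij}-a_i$ by zero if its modulus is below $1/(2mn)$. Otherwise, round its modulus down to an integer power of $1+\eta$. The squared error is at most $\eta^2W+1$. Each deviation now takes one of $O(l_n^2)$ values, so $K_1=O(l_n^{2K})$ and $K_2\le K$.

(b) We use a geometric partition as in Birgé (1987). Reorder the indices so that $\delta$ is monotone. For $\eta\in(0,1]$, cut both index ranges at the points $k_0=0$, $k_{v+1}=\lfloor(1+\eta)k_v\rfloor+1$. Splitting each interval by sign gives $K_1,K_2=O(l_n/\eta)$.

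Let $\delta'$ be the minimum of $\delta$ on each rectangle of the partition. Extend both arrays to $(0,\infty)^2$ by $\delta(x,y)=\delta_{\lceil x\rceil\lceil y\rceil}$, with value zero outside the matrix. Monotonicity gives $\delta'(x,y)\ge\delta((1+\eta)x,(1+\eta)y)$. Integrating the squares,
$$
\sum_{i,j}(\delta_{ij}-\delta'_{ij})^2\le\sum_{i,j}\big(\delta_{ij}^2-\delta_{ij}'^{\,2}\big)\le W\{1-(1+\eta)^{-2}\}\le2\eta W .
$$
Thus $\mathcal C(M)\le C(\eta^{-2}l_n^3+\eta W)$. Take $\eta=1\wedge l_nW^{-1/3}$. $\square$

## S6 Concentration of the learning cost

Fix $\theta$ as in Section 3, and a set $A\subset S$ with type counts $\nu=\nu(A)$. Put
$$
g_i=\log\frac{\bar P_i}{P_i}(Z_{iA}),\qquad d_i=-\mathbb E_\theta g_i,
$$
so that $\sum_id_i=J(\nu)$. In this section, constants depend only on $\kappa$ and $K$.

A variance bound of order $sL$ would produce errors as large as the critical window. The next lemma gives the order $J(\nu)$ instead.

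**Lemma S3.** *There are $c,C>0$ such that, for $|\lambda|\le c$,*
$$
\log\mathbb E_\theta\exp\Big\{\lambda\sum_i(g_i+d_i)\Big\}\le C\lambda^2J(\nu).
$$

We use the following consequence of Marton's transportation inequality (Boucheron, Lugosi and Massart, 2013, Theorem 8.6). Let $X$ have independent coordinates, and suppose that $\varphi(y)-\varphi(x)\le\sum_jc_j(x)\mathbf 1\{x_j\ne y_j\}$ for all $x,y$, with $c_j\ge0$. Then, for $\lambda>0$,
$$
\log\mathbb Ee^{\lambda(\varphi(X)-\mathbb E\varphi(X))}\le\frac{\lambda^2}2\,\mathbb E\sum_jc_j(X)^2. \tag{S4}
$$

*Proof.* The $g_i$ are independent, so we bound them one at a time.

*Step 1: negative $\lambda$.* The function $g_i$ is the logarithm of an average of exponentials of affine functions of $Z_{iA}$. It therefore extends to a convex function on $\mathbb R^A$. Let $\sigma_i^2=\mathbb E_\theta\|\nabla g_i\|^2$. Applying (S4) with $\varphi=-g_i$ and $c_j=|\partial_jg_i|$ gives
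$$
\log\mathbb E_\theta e^{\lambda(g_i+d_i)}\le\lambda^2\sigma_i^2/2\qquad(\lambda\le0).
$$
Letting $\lambda\to0$ also shows that $\mathrm{Var}(g_i)\le\sigma_i^2$.

Let $\iota$ be a uniformly chosen worker and let $\beta_{ij}=\mathrm{logit}\,\theta_{ij}$. At binary points,
$$
\partial_jg_i(z)=\mathbb E[\beta_{\iota j}\mid Z_{\iota A}=z,\ a_\iota=a_i]-\beta_{ij}.
$$
Order $A$, and let $\mathcal F_j$ be generated by $a_\iota$ and the answers of $\iota$ that precede $j$. The logit is Lipschitz on $[\kappa,1-\kappa]$, and conditioning reduces the mean conditional variance. Hence
$$
\sum_i\sigma_i^2=m\sum_{j\in A}\mathbb E\,\mathrm{Var}(\beta_{\iota j}\mid Z_{\iota A},a_\iota)\le Cm\sum_{j\in A}\mathbb E\,\mathrm{Var}(\theta_{\iota j}\mid\mathcal F_j).
$$
By the chain rule, $J(\nu)=m\sum_{j\in A}\mathbb E\,\mathrm{kl}(\theta_{\iota j},\mathbb E[\theta_{\iota j}\mid\mathcal F_j])$. Pinsker's inequality now gives
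$$
\sum_i\sigma_i^2\le CJ(\nu). \tag{S5}
$$

*Step 2: $0<\lambda\le1/2$ and $d_i\le1$.* For all real $x$,
$$
e^{\lambda x}\le1+\lambda x+C\lambda^2\{x^2+(e^x-1-x)\}.
$$
Here $\mathbb E_\theta g_i^2\le\sigma_i^2+d_i$. Also $\mathbb E_\theta(e^{g_i}-1-g_i)=d_i$, because $\mathbb E_\theta e^{g_i}=1$. Thus
$$
\log\mathbb E_\theta e^{\lambda(g_i+d_i)}\le C\lambda^2(\sigma_i^2+d_i).
$$

*Step 3: $\lambda>0$ and $d_i>1$.* For each type with $\nu_k>0$, set
$$
z_k=\nu_k^{-1/2}\sum_{j\in A\text{ of type }k}(Z_{ij}-p_{ik}),
$$
and let $\chi(\xi)=\log\mathbb E_\theta e^{\xi\cdot z}$. Then $g_i=G(z)$ for the convex function
$$
G(y)=\log\ \underset{i'}{\mathrm{avg}}\ e^{\xi_{i'}\cdot y-\chi(\xi_{i'})},\qquad
\xi_{i'k}=\sqrt{\nu_k}\,(\mathrm{logit}\,p_{i'k}-\mathrm{logit}\,p_{ik}),
$$
where the average is over the stratum of $i$.

Let $\Xi$ be the box of all vectors $\xi$ that arise in this way from probabilities in $[\kappa,1-\kappa]$. It contains $0$. On $\Xi$ the Hessian of $\chi$ is at least $\kappa/2$ times the identity, so $\chi(\xi)\ge\kappa\|\xi\|^2/4$. Consequently $G(y)\le\|y\|^2/\kappa$ for all $y$.

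Put $\alpha=-G(0)\ge0$. By convexity, $G(y)\ge-\alpha+\nabla G(0)\cdot y$, and $\nabla G(0)\in\Xi$. Therefore
$$
1=\mathbb E_\theta e^{G(z)}\ge\exp\{-\alpha+\kappa\|\nabla G(0)\|^2/4\}.
$$
This gives the lower bound $G(y)+\alpha\ge-C\sqrt\alpha\,\|y\|$.

For an upper bound, first let $\|y\|\le\sqrt\alpha$. Convexity on the ray from $0$ to radius $\sqrt\alpha$ gives $G(y)+\alpha\le(1+1/\kappa)\sqrt\alpha\|y\|$. For $\|y\|>\sqrt\alpha$, we have directly $G(y)+\alpha\le(1+1/\kappa)\|y\|^2$. Altogether,
$$
|g_i+\alpha|\le C\big(\sqrt\alpha\,\|z\|+\|z\|^2\big). \tag{S6}
$$

Taking expectations in (S6) shows that $\alpha\le d_i+C(\sqrt\alpha+1)$, so $\alpha\le Cd_i$. By Hoeffding's lemma, $\|z\|$ has bounded sub-Gaussian norm. Truncating $g_i+\alpha$ at $\pm C\sqrt\alpha\|z\|$ splits it into a sub-Gaussian variable of norm $O(\sqrt\alpha)$ and a sub-exponential variable of norm $O(1)$. Center both and apply the Cauchy–Schwarz inequality. For $\lambda\le c$, this gives
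$$
\log\mathbb E_\theta e^{\lambda(g_i+d_i)}\le C\lambda^2(\alpha+1)\le C\lambda^2d_i .
$$

Summing over $i$ and using (S5) completes the proof. $\square$

Apply (F3) to the $2^s$ sets and both signs, with $\lambda=c\wedge\sqrt{s/\bar J}$. Lemma S3 then gives
$$
\mathbb E_\theta\max_{A\subset S}\Big|\sum_ig_i+J(\nu(A))\Big|\le C\big(s+\sqrt{s\bar J}\,\big). \tag{S7}
$$

## S7 Proofs of the results in Section 3

*Proof of Theorem 2.* All probabilities lie in $[\kappa,1-\kappa]$, so $V_k\asymp I_k\asymp L$ and $W\asymp sL$. Lemma 1(a) gives $\mathcal C(M)=O(s)$.

*Step 1: replacing permutations by independent workers.* For $A\subset S$, let
$$
\Lambda^\circ(A)=\frac{\prod_i\bar P_i(Z_{iA})}{q(Z_A)},
$$
computed with the true types of the columns. Write $\Lambda_1\preceq\Lambda_2$ if $\mathbb E\max_{A\subset S}\log\{\Lambda_1(A)/\Lambda_2(A)\}=O(s)$. The maximum is nonnegative because it includes $A=\emptyset$. By (F3), the relation holds whenever each ratio has mean at most $e^{O(s)}$. We claim that
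$$
\Lambda^*\preceq\Lambda\preceq\Lambda^\circ\preceq\Lambda^* . \tag{S8}
$$

The first relation follows from Lemma S2.

For the second, fix the tables, weights and item labels in the slab. Its rows are then independent, with a common law $R_c$ in each stratum $c$. We have
$$
\mathbb E_\theta\prod_{i\in c}\frac{R_c}{\bar P_i}(Z_{iA})=\prod_{i\in c}\ \sum_z\frac{P_i(z)R_c(z)}{\bar P_i(z)}\le1,
$$
because the factors on the right have arithmetic mean one. Multiplying over strata and integrating over the slab gives $\mathbb E[\Lambda(A)/\Lambda^\circ(A)]\le1$.

For the third, let $\tau$ be the assignment of types to $S$. Let $\Lambda^\tau(A)$ be the density of $Z_A$ given $(S,\tau)$, relative to $q$. The function $\Lambda^\circ$ depends on $\tau$ but not on the permutation of the rows, so (F2) gives $\Lambda^\circ\preceq\Lambda^\tau$. There are at most $K^s$ assignments, all equally likely, so $\Lambda^\tau\le K^s\Lambda^*$. This proves (S8).

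*Step 2: evaluating $f$.* For $j\in S$, let $Y_j$ be the log-likelihood ratio of column $j$ under its true law against the null. Then $\log\Lambda^\circ(A)=\sum_{j\in A}Y_j+\sum_ig_i$. Note that $s+\sqrt{s\bar J}=O(L^{-1/4}\Gamma)$. By (S7) and (S8),
$$
\max_{A\subset S}\Big|f(A)-\sum_{j\in A}Y_j+J(\nu(A))\Big|=o_P(\Gamma). \tag{S9}
$$

Given $\theta$, the variables $(Y_j-I_k)/\sqrt{V_k}$ of type $k$ are i.i.d., with mean zero and variance one. Each $Y_j$ is a sum of independent, uniformly bounded terms, and $V_k\to\infty$. By Lindeberg's theorem, their common law tends to $N(0,1)$.

Let $\hat F_k$ be their empirical cdf. Since $s_k\to\infty$, we have $\mathbb E|\hat F_k(y)-\Phi(y)|\to0$ for each $y$. Chebyshev's inequality and dominated convergence give
$$
\mathbb E\int_0^1|\hat F_k^{-1}-\Phi^{-1}|=\mathbb E\int_{\mathbb R}|\hat F_k-\Phi|\to0 .
$$
Also $\int_{1-x}^1\Phi^{-1}=\phi(\Phi^{-1}(x))$. Uniformly in $\nu_k$, the sum of the $\nu_k$ largest $Y_j$ of type $k$ is therefore
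$$
\nu_kI_k+s_k\sqrt{V_k}\,\phi(\Phi^{-1}(\nu_k/s_k))+o_P(s\sqrt L).
$$
Together with (S9), this shows that for any $h=o(\sqrt L)$, uniformly in $\nu$,
$$
\max_{A:\ \nu(A)=\nu}\{f(A)-(L\pm h)|A|\}=\Psi(\nu)+o_P(\Gamma).
$$

*Step 3: conclusion.* There is thus a deterministic $\varepsilon_n\to0$ such that, with probability tending to one, both vectors $\nu(B_{L\pm h})$ belong to $\{\nu:\Psi(\nu)\ge\max\Psi-\varepsilon_n\Gamma\}$. The elements of this set with smallest and largest $|\nu|$ form nearly optimal sequences. Hence
$$
x^--o(1)\le\varrho(L\pm h)\le x^++o(1).
$$
Part (i) follows from Proposition S1 with $h=L^{1/4}$. For (ii), we have $H=o(\sqrt L)$, so we may apply Proposition S2 with $H\ll h\ll\sqrt L$. The last assertion follows from (i), (ii) and Theorem 1. $\square$

For the corollaries, put $\psi_b(x)=bx+\phi(\Phi^{-1}(x))$ on $[0,1]$. Its derivative is $b-\Phi^{-1}(x)$. So $\psi_b$ is strictly concave, with maximum $b\Phi(b)+\phi(b)$ at $x=\Phi(b)$.

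*Proof of Corollary 1.* Let $b_k=(I_k-L)/\sqrt{V_k}$. We have $\Gamma\sim s\sqrt L$ and, uniformly in $\nu$,
$$
\Psi(\nu)=\sum_ks_k\sqrt{V_k}\,\psi_{b_k}(\nu_k/s_k)+o(\Gamma).
$$
Pass to a subsequence on which each $s_k/s$ converges and each $b_k$ converges in $[-\infty,\infty]$. For every type with $\lim s_k/s>0$, near optimality forces $\nu_k/s_k-\Phi(b_k)\to0$. The other types contribute $o(s)$ to $|\nu|$. Theorem 2 gives the formula along every such subsequence, and hence along the whole sequence.

For identical workers, $\bar J=0$. In general, a worker's $K$ counts of yes answers are sufficient, so $\bar J\le mK\log(s+1)$. $\square$

*Proof of Corollary 2.* A worker's answers on the signals are i.i.d. given the worker. The increments of $J$ are therefore nonincreasing, and $J(\nu)\ge\nu J(s)/s$. It follows that
$$
\Psi(\nu)\le\nu(\mathcal I-L)+O(s\sqrt L),\qquad\Psi(0)=0,\qquad\Psi(s)=s(\mathcal I-L).
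$$
Also $J(s)\le sI$, because $sI-J(s)$ is the sum of the divergences of the $\bar P_i$ from the null laws. Thus $\Gamma=O(sL)$. Every nearly optimal sequence has $\nu/s\to1$ in the first case and $\nu/s\to0$ in the second. $\square$

*Proof of Corollary 3.* Here $\Gamma\asymp s\sqrt V$ and $\Psi(0)=0$. Consider a subsequence with $\nu/s\to x$. If $x>0$, then $\Psi(\nu)/(s\sqrt V)\to\psi_b(x)-c$. If $x=0$, its upper limit is at most zero. So $x^-=x^+=\Phi(b)$ when $\max\psi_b>c$, and $x^-=x^+=0$ when $\max\psi_b<c$. $\square$

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52. arXiv:2109.13601.

Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Banks, J., Moore, C., Verzelen, N., Vershynin, R. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64. arXiv:1607.05222.

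Barbier, J., Macris, N. and Rush, C. (2020). All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. *NeurIPS*. arXiv:2006.07971.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46. arXiv:1512.01832.

Castillo, I. and Roquain, E. (2020). On spike and slab empirical Bayes multiple testing. *Ann. Statist.* 48. arXiv:1808.09748.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40.

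Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.* 28.

Gao, C., Lu, Y. and Zhou, D. (2016). Exact exponent in optimal rates for crowdsourcing. *ICML*.

Goswami, S. and Mukherjee, R. (2026). Sharp minimax risks and phase transitions in sparse submatrix detection. arXiv:2605.31583.

Govaert, G. and Nadif, M. (2003). Clustering with block mixture models. *Pattern Recognition* 36.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

Ning, Y.-C. B. (2023). Empirical Bayes large-scale multiple testing for high-dimensional binary outcome data. arXiv:2307.05943.

Shah, N., Balakrishnan, S. and Wainwright, M. (2021). A permutation-based model for crowd labeling: optimal estimation and robustness. *IEEE Trans. Inform. Theory* 67. arXiv:1606.09632.

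Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. Ser. B* 84.

Yang, C.-Y., Lei, L., Ho, N. and Fithian, W. (2021). BONuS: multiple multivariate testing with a data-adaptive test statistic. arXiv:2106.15743.
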